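\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[Trading Mixing for Growth]{Trading Mixing for Growth: Strong Laws for Long Latency Periods in a Cloud of Independent Bounded Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cloud server carries $n(t)$ customers at time $t$ and keeps spare capacity of order $b(t)$. We ask when, and how often, long latency periods appear if the customers are independent and bounded but need not be linear, stationary or subject to a large deviation principle. We assume that $n$ and $b$ grow regularly to infinity, with $b$ between roughly $\sqrt n$ and $n$. Under an explicit condition linking $n$, $b$ and the customers' mixing rate, any prescribed load pattern of length $t^{o(1)}$ almost surely occurs as often as its probability predicts, up to factors $t^{o(1)}$ and a tolerance that is an arbitrarily small fraction of $b$. The rate condition cannot be weakened in the class of possibly non-stationary customers. For identically distributed stationary customers that satisfy it, we deduce that the effective bandwidth formula gives, to first order, exactly the capacity that stops long latencies from recurring. When the population is logarithmic in the number of observations, the corresponding Erd\H{o}s--R\'enyi law holds along all sets of observation times if and only if the workload is mixing, with no rate required.
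\end{abstract}

\maketitle

{\bf AMS (2020) Subject Classification:} Primary 60F15, Secondary 60F10, 37A25, 60K30

\section{Introduction}\label{sec:intro}

The operator of a cloud server keeps less capacity than its customers could demand together, and accepts that demand will sometimes exceed supply. A service guarantee is a promise that these episodes will not be too long or too frequent. To make such a promise, the operator must know when long latency periods first appear and how the answer depends on the spare capacity, while the number of customers keeps growing.

\citet{GG} answered this question for a linear model. Each workload in their model is a common moving average plus a private noise that is independent over time. The population grows like a power of time, and the spare capacity is proportional to it. They proved an Erd\H{o}s--R\'enyi law: the longest latency period up to time $t$ is almost surely asymptotic to a constant times $\log t$. In that regime the private fluctuations average out, and the constant is determined by the common factor alone.

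The economy of a large cloud, however, lies in running with a margin so thin that the private fluctuations matter. These are rarely linear or independent over time. A customer with long sessions need not obey any useful large deviation principle. The theory of effective bandwidths still estimates the probability $p$ that a \emph{given} time window is overloaded. It does not say that a single history of the server contains such a window after about $1/p$ steps, and this can be false, because the same slowly changing customers are present in every window.

We determine how much mixing is needed to make it true. Let $n(t)$ be the number of customers, $b(t)$ the scale of the spare capacity, and $\rho(h)$ a bound on the dependence within one customer across a time gap $h$. The condition is
\[
 \frac{n(t)\log t}{b(t)^2}\exp\Big\{\frac{K\log t}{b(t)}\Big\}\rho(t^\epsilon)\to0\qquad\text{for all }\epsilon,K>0 .
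\]
With proportional capacity it becomes weaker as the cloud grows faster. Any polynomial rate suffices once $n(t)\to\infty$, and $\rho(h)\to0$ suffices once $n(t)$ is of order $\log t$.

Throughout, the customers are independent and uniformly bounded, $n$ and $b$ satisfy the growth conditions of Assumption~\ref{as:growth}, and the windows we count have length $t^{o(1)}$. In this setting our contributions are as follows.
\begin{enumerate}[a)]
\item We prove a non-asymptotic converse to the union bound for sums of independent processes (Theorem~\ref{thm:tool}). It applies to arbitrary target sets, which must be slightly enlarged. It also shows that a stationary process is mixing exactly when its superpositions obey the Erd\H{o}s--R\'enyi law along all sets of times (Theorem~\ref{thm:mixing}).

\item We prove a strong law for the frequency of latency under the displayed condition, for any definition of latency in terms of the total load over a window (Theorem~\ref{thm:main}). For every rate that violates the condition we construct non-stationary customers for which the law fails.

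\item For stationary, identically distributed customers satisfying the condition, we identify to first order the capacity needed to rule out long latencies (Theorem~\ref{thm:band}). With summable covariances and $b(t)\gg\log t$, we find the Erd\H{o}s--R\'enyi constant when a common factor and the private fluctuations both contribute. For $b=\sqrt n$, $n(t)\gg\log^4t$, positive long-run variance and no common factor, we also find the growth rate of the longest \emph{uninterrupted} overload (Theorem~\ref{thm:short}).
\end{enumerate}

Section~\ref{sec:model} sets up the model, states the results and compares them with earlier work. Section~\ref{sec:tool} contains the converse to the union bound. Section~\ref{sec:proofs} uses it to prove the results of Section~\ref{sec:model}.

\section{Cloud Model and Main Results}\label{sec:model}

Let $X_j(t)$ be the deviation of the workload of customer $j$ from its mean at time $t\in\mathbb Z$. The processes $X_1,X_2,\ldots$ are independent, with
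\[
 EX_j(t)=0\quad\text{and}\quad|X_j(t)|\le1 .
\]
The bound reflects the finite size of a virtual machine. The first $n(t)$ customers are present at time $t\ge1$, so the excess load is
\[
 W(t):=\sum_{j=1}^{n(t)}X_j(t).
\]
The capacity exceeds the expected load by $c\,b(t)$, where $c>0$. The following assumption is in force in this section and in Section~\ref{sec:proofs}.

\begin{assumption}\label{as:growth}
The functions $n,b:\mathbb N\to[1,\infty)$ are nondecreasing, $n$ is integer valued, $b(t)\to\infty$, and $b(t)\le n(t)\le b(t)^2t^{o(1)}$. There is a constant $C_0$ such that both $f=n$ and $f=b$ satisfy
\[
 f(t)-f(s)\le C_0\Big(1+f(s)\frac{t-s}{s}\Big)\qquad\text{for }s\le t\le2s .
\]
\end{assumption}

For instance, $n(t)$ may grow like a power of $t$, of $\log t$ or of $\log\log t$. The capacity may be proportional, $b=n$, or follow the square-root rule, $b=\sqrt n$.

A \emph{window} is a finite interval of integers. Distances and Lipschitz constants in $\mathbb R^m$ always refer to the supremum norm. We measure dependence in time by a coefficient of the kind introduced by \citet{DL}. For $r,h\ge1$ let
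\[
 \rho(r,h):=\sup\big|\Cov\big(f(X_j|_I),\,g(X_j|_J)\big)\big| .
\]
The supremum runs over all $j$, all windows $I,J$ of length at most $r$ and at distance at least $h$, and all $1$-Lipschitz functions $f$ and $g$. We always have $\rho\le1$. If $\alpha(h)$ bounds the customers' strong mixing coefficients, then $\rho(r,h)\le4\alpha(h)$. For copies of a stationary process that is mixing in the sense of ergodic theory, the Arzel\`a--Ascoli theorem gives $\rho(r,h)\to0$ as $h\to\infty$, for each $r$.

Given a bound $r(t)=t^{o(1)}$ on the window length, our mixing condition is
\begin{equation}\label{eq:M}
 \lim_{t\to\infty}\frac{n(t)\log t}{b(t)^2}\exp\Big\{\frac{K\log t}{b(t)}\Big\}\rho\big(r(t),t^\epsilon\big)=0\qquad\text{for all }\epsilon,K>0 .
\end{equation}

A \emph{criterion at horizon $t$} consists of a length $m\le r(t)$ and Borel sets $A_s\subset\mathbb R^m$, $t/2<s\le t$. The set $A_s$ lists the load patterns that count as a violation in the window ending at $s$. It may require that the capacity be exceeded on average, at every instant, or for a given fraction of the time. It may also be empty. With $\mathbf W(s):=(W(s-m+1),\ldots,W(s))$, put
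\begin{align*}
 N_t&:=\#\{s\in(t/2,t]:\mathbf W(s)\in A_s\},\\
 N_t(\epsilon)&:=\#\{s\in(t/2,t]:\dist(\mathbf W(s),A_s)\le\epsilon b(t)\}.
\end{align*}
By Markov's inequality and the Borel--Cantelli lemma, almost surely $N_t\le t^\epsilon EN_t$ for all large $t$ of the form $2^i$. Our main result is the matching lower bound.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item Suppose that $r(t)=t^{o(1)}$ and \eqref{eq:M} holds. For all $\epsilon,K>0$ there is $t_0$ such that, for $t\ge t_0$ and every criterion at horizon $t$, the inequality
\begin{equation}\label{eq:law}
 N_t(\epsilon)\ge t^{-\epsilon}EN_t-t^\epsilon
\end{equation}
fails with probability at most $t^{-K}$. In particular, for any choice of one criterion at each horizon, \eqref{eq:law} holds for all large $t$ almost surely.

\item Let $\varrho:[1,\infty)\to(0,1]$ be nonincreasing. Suppose that \eqref{eq:M} fails when $\rho(r(t),t^\epsilon)$ is replaced by $\varrho(t^\epsilon)$. Then there are non-stationary customers with $\rho(r,h)\le\varrho(h)$ for all $r$ and $h$, criteria with $m=1$, and $\epsilon>0$, such that almost surely \eqref{eq:law} fails for infinitely many $t$.
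\end{enumerate}
\end{theorem}

Thus, on a logarithmic time scale and up to the tolerance, violations begin when their expected number passes one.

\begin{remark}\label{rem:regimes}
Write $\rho_t=\rho(r(t),t^\epsilon)$. If $b=n=O(\log t)$, then \eqref{eq:M} says that
\[
 \frac{n(t)\log(1/\rho_t)}{\log t}\to\infty\qquad\text{for all }\epsilon>0 .
\]
For $n(t)$ of order $\log t$ this reduces to $\rho_t\to0$. If $b=\sqrt n\ge\log t$, then \eqref{eq:M} says that $\rho_t\log t\to0$, which has the form of the condition of \citet{Berman} for Gaussian extremes. If $\rho(r,h)\le Cr^Ch^{-\gamma}$ for some $C$ and $\gamma>0$, then \eqref{eq:M} holds for all $n$ and $b$ allowed by Assumption~\ref{as:growth}.
\end{remark}

For the explicit laws, let the customers be independent copies of one stationary process $X$. Several customer groups in fixed proportions can be included by treating a bundle of customers as one and rescaling. A window $J\subset\mathbb N$ is a \emph{latency period} if
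\[
 \sum_{s\in J}W(s)>c\sum_{s\in J}b(s).
\]
Let $R_t$ be the length of the longest latency period in $[1,t]$, and let $T_r:=\min\{t:R_t\ge r\}$. These are the functionals of \citet{GG}. Let $L_t$ be the length of the longest window in $[1,t]$ on which $W(s)>cb(s)$ at every instant.

Suppose that a contract forbids \emph{long} latency periods, meaning those with $|J|\ge r(\max J)$. Define
\[
 \Lambda_m(\lambda):=\log E\exp\Big\{\frac\lambda m\sum_{s=1}^mX(s)\Big\},\qquad
 B(t):=\max_{r(t)\le m<2r(t)}\ \inf_{\lambda>0}\frac{n(t)\Lambda_m(\lambda)+\log t}{\lambda}.
\]
This is the spare capacity prescribed by the effective bandwidth rule for an overload probability of $1/t$.

\begin{theorem}\label{thm:band}
Let the customers be independent copies of a stationary process. Let $r:\mathbb N\to\mathbb N$ be nondecreasing with $r(t)=t^{o(1)}$, and suppose that \eqref{eq:M} holds with $2r(t)$ in place of $r(t)$.
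\begin{enumerate}[(i)]
\item If $c>\limsup_{t\to\infty}B(t)/b(t)$, then almost surely there are only finitely many long latency periods.
\item Let $\epsilon>0$. Almost surely, for all large $t$ such that $B(t)\ge(1+\epsilon)cb(t)$, a latency period of length at least $r(t)$ ends in $(t/2,t]$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $X$ be any bounded, centered, stationary mixing process. Let $b(t)=n(t)=\lceil\kappa\log2t\rceil$, and let $r$ be constant. Latency periods of length at least $r$ recur forever if $c$ is below
\[
 \max_{r\le m<2r}\ \inf_{\lambda>0}\frac{\Lambda_m(\lambda)+1/\kappa}{\lambda},
\]
and they eventually stop if $c$ is above it. The process may mix arbitrarily slowly.
\end{example}

\begin{example}
Suppose that a customer starts a job at each time $k\in\mathbb Z$. The job is present during $[k,k+D_k)$ and carries a fair random sign. All durations and signs are independent, and the $D_k\ge1$ are identically distributed with $P[D_k>x]\asymp x^{-1-\gamma}$, where $0<\gamma<1$. Let $X(t)$ be the sign of the oldest job present at time $t$.

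The probability that some job spans a given gap of length $h$ is $O(h^{-\gamma})$. Hence $\rho(r,h)=O(h^{-\gamma})$ uniformly in $r$, and the average $\bar X_m$ of $X(1),\ldots,X(m)$ has variance $O(m^{-\gamma})$. Jobs started in $[-2m,-m]$ that last longer than $3m$ show that $P[\bar X_m=1]\ge m^{-\gamma}/C$. Therefore, for $\lambda,\delta>0$,
\[
 (\lambda-\gamma\log m-\log C)_+\le\Lambda_m(\lambda)\le\log\big(e^{\delta\lambda}+C\delta^{-2}m^{-\gamma}e^\lambda\big).
\]
Take $b(t)=n(t)=\lceil(\log2t)^\beta\rceil$ with $0<\beta<1$, and $r(t)=\lceil\exp\{a(\log t)^{1-\beta}\}\rceil$. These bounds give $B(t)/b(t)\to\min\{1,1/(a\gamma)\}$. For $0<c<1$, Theorem~\ref{thm:band} yields
\[
 \lim_{t\to\infty}\frac{\log R_t}{(\log t)^{1-\beta}}=\frac1{c\gamma}\qquad a.s.
\]
The longest latency grows faster than every power of $\log t$ and more slowly than every power of $t$.
\end{example}

We next consider customers with short memory, that is,
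\begin{equation}\label{eq:short}
 \sum_{h\in\mathbb Z}|\Cov(X(0),X(h))|<\infty,\qquad\sigma^2:=\sum_{h\in\mathbb Z}\Cov(X(0),X(h)).
\end{equation}
Let $G$ be the centered Gaussian process with the covariance of $X$. If $\sigma>0$, then by \citet[Theorems 1 and 4, Remark 7]{FFM} the \emph{persistence exponent}
\begin{equation}\label{eq:pers}
 \vartheta(c):=-\lim_{m\to\infty}\frac1m\log P\big[G(1)>c,\ldots,G(m)>c\big]
\end{equation}
exists in $(0,\infty)$ for every real $c$ and is continuous in $c$.

We also allow a common factor $U(t)=\sum_k\phi_k\xi(t-k)$, where $\sum_k|\phi_k|<\infty$. The $\xi(k)$ are i.i.d., centered and independent of the customers, and $\Lambda_\xi(\lambda):=\log Ee^{\lambda\xi(0)}$ is finite for all $\lambda$. Put $\phi:=\sum_k\phi_k$.

\begin{theorem}\label{thm:short}
Let the customers be independent copies of a stationary process satisfying \eqref{eq:short}. Suppose that \eqref{eq:M} holds with $r(t)=1+a\log t$ for every $a>0$.
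\begin{enumerate}[(i)]
\item Suppose that $b(t)/\log t\to\infty$ and $n(t)/b(t)^2\to\kappa\in[0,\infty)$. Define $R_t$ and $T_r$ with the load $W(t)+b(t)U(t)$ in place of $W(t)$. Put
\[
 \Lambda(\lambda):=\Lambda_\xi(\phi\lambda)+\kappa\sigma^2\lambda^2/2,\qquad\Lambda^*(c):=\sup_\lambda\{\lambda c-\Lambda(\lambda)\},
\]
and assume that $\Lambda'(\lambda)\to\infty$ as $\lambda\to\infty$. Then
\[
 \lim_{r\to\infty}\frac{\log T_r}{r}=\lim_{t\to\infty}\frac{\log t}{R_t}=\Lambda^*(c)\qquad a.s.
\]
\item Suppose that there is no common factor, $\sigma>0$, $b=\sqrt n$ and $n(t)/\log^4t\to\infty$. Then
\[
 \lim_{t\to\infty}\frac{\log t}{L_t}=\vartheta(c)\qquad a.s.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
When $b=n$ grows like a power of $t$, we have $\kappa=0$ and \eqref{eq:M} is automatic. Part (i) then gives the law of \citet{GG} for half-lines and bounded private noise. Part (ii) shows that averaged and uninterrupted latency can differ greatly. For an uncorrelated $X$ we have $\vartheta(c)\ge\log2$, whereas $\Lambda^*(c)=c^2/(2\sigma^2)$ tends to zero with $c$. We do not claim that the exponent $4$ in (ii) is optimal.
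\end{remark}

The proofs are in Section~\ref{sec:proofs}. We end this section with the relation to earlier work and the reason a new tool is needed.

Laws of this type go back to \citet{ER}. They were developed for moving averages by \citet{MRS} and \citet{GS}, for mixing sequences by \citet{DK}, and for dynamical systems by \citet{DN}. These works treat a single process. For light tails the usual proof combines a large deviation principle in time with a strong decoupling of distant windows. Neither is available here. Even exponentially fast mixing does not guarantee a large deviation principle \citep{BD}. Moreover, a mixing coefficient controls covariances only up to an additive error, which under \eqref{eq:M} may be far larger than the probabilities of order $1/t$ that matter.

The probability of overload at a fixed time is the subject of the many-sources theory; see \citet{BoDu}, \citet{CW} and \citet{Kelly}. The formula for $B(t)$ comes from that theory. What Theorem~\ref{thm:band} adds is that the formula is attained along almost every history. When the population grows fast enough, averaged latency can also be approached through high-dimensional central limit theorems for rectangles; see \citet{CCK} and the recent sharp bounds of \citet{CCKK}. These do not cover general criteria. Nor do they cover spare capacities of order $\log t$ or less, where, as the examples show, the answer is not Gaussian.

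\section{A Converse to the Union Bound}\label{sec:tool}

The next theorem says that if the expected number of visits to some target sets is large, then slightly enlarged targets are very likely to be visited almost that often.

\begin{theorem}\label{thm:tool}
Let $\mathcal T$ be a finite set. Let $(Y_j(s))_{s\in\mathcal T}$, $1\le j\le n$, be independent families of random vectors in $[-1,1]^m$, and put $S(s)=\sum_jY_j(s)$. Suppose that each $s\in\mathcal T$ has at most $H$ neighbours in $\mathcal T$, and that for some $\rho\ge0$,
\begin{equation}\label{eq:cov}
 \Cov\big(f(Y_j(s)),g(Y_j(s'))\big)\le\rho
\end{equation}
for all $j$, all $1$-Lipschitz $f,g$, and all $s'$ that are not neighbours of $s$. For Borel sets $A_s\subset\mathbb R^m$ let
\[
 \mu:=\sum_{s\in\mathcal T}P[S(s)\in A_s],\qquad N^\Delta:=\#\{s\in\mathcal T:\dist(S(s),A_s)\le\Delta\},
\]
and assume $\mu>0$. Then for all $\Delta,\lambda,M>0$ and $\theta\ge1$,
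\begin{equation}\label{eq:tool}
 P\big[N^\Delta\le M-|\mathcal T|e^{-\lambda\Delta}\big]\le\Big(\frac M\mu\Big)^\theta\exp\Big\{n\theta^2\lambda^2e^{10\theta\lambda}\Big(\rho+\frac HM\Big)\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
The proof reveals the customers one at a time and follows the conditional expectation of a smoothed count. Each index contributes at most one to this count. So while the count is large it is spread over many indices, and the effect of the next customer averages out. Controlling a positive martingale through the overlap of its weights is a device from the study of directed polymers \citep{CH,CSY}. Adding one constraint at a time is familiar from the perceptron \citep{Tal}. The fact that mixing makes averages along arbitrary sets of times converge is due to \citet{BH}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
We may assume $M<\mu$, and we may discard the indices for which $A_s$ is empty. For $0\le j\le n$ define
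\[
 h_{j,s}(z):=E\exp\Big\{-\lambda\dist\Big(z+\sum_{i>j}Y_i(s),\,A_s\Big)\Big\},\qquad z\in\mathbb R^m .
\]
Then $0<h_{j,s}\le1$, and $\log h_{j,s}$ is $\lambda$-Lipschitz. Let $S_j(s)=\sum_{i\le j}Y_i(s)$, and put
\[
 w_j(s):=h_{j,s}(S_j(s)),\qquad Z_j:=\sum_sw_j(s).
\]
Each $w_j(s)$ is a martingale in $j$ for the filtration $\mathcal F_j=\sigma(Y_1,\ldots,Y_j)$. Moreover,
\begin{equation}\label{eq:ends}
 Z_0\ge\mu,\qquad Z_n\le N^\Delta+|\mathcal T|e^{-\lambda\Delta}.
\end{equation}

Condition on $\mathcal F_{j-1}$. The ratio $V:=Z_j/Z_{j-1}$ can be written as
\[
 V=\sum_s\pi_su_s(Y_j(s)),\qquad\pi_s:=\frac{w_{j-1}(s)}{Z_{j-1}},\qquad u_s(y):=\frac{h_{j,s}(S_{j-1}(s)+y)}{w_{j-1}(s)} .
\]
Here $\pi$ is a probability vector with $\pi_s\le1/Z_{j-1}$. Each $u_s(Y_j(s))$ has conditional mean one, and the cube $[-1,1]^m$ has diameter $2$. Hence on the cube $e^{-2\lambda}\le u_s\le e^{2\lambda}$, and $u_s$ is $\lambda e^{2\lambda}$-Lipschitz.

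We now expand the conditional variance of $V$. For non-neighbours we use \eqref{eq:cov}. Pairs of neighbours have total weight at most $H/Z_{j-1}$, and for them we use that a $1$-Lipschitz function on the cube has variance at most one. This gives
\[
 \Var(V\mid\mathcal F_{j-1})\le\lambda^2e^{4\lambda}\big(\rho+H/Z_{j-1}\big).
\]
On $[e^{-2\lambda},\infty)$ the second derivative of $v\mapsto v^{-\theta}$ is at most $2\theta^2e^{(2\theta+4)\lambda}$. Since $E[V\mid\mathcal F_{j-1}]=1$ and $2\theta+8\le10\theta$, Taylor's formula shows that on $\{Z_{j-1}>M\}$,
\begin{equation}\label{eq:step}
 E\big[V^{-\theta}\mid\mathcal F_{j-1}\big]\le1+q,\qquad q:=\theta^2\lambda^2e^{10\theta\lambda}(\rho+H/M).
\end{equation}

Let $\tau$ be the first $j$ with $Z_j\le M$, and let $\tau=n$ if there is none. Iterating \eqref{eq:step} gives $EZ_\tau^{-\theta}\le\mu^{-\theta}e^{nq}$. By \eqref{eq:ends}, the event in \eqref{eq:tool} implies $Z_n\le M$, and hence $Z_\tau\le M$. Markov's inequality completes the proof.
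\end{proof}

When the number of customers is comparable to the logarithm of the number of observations, we obtain an exact description of the stationary workloads that obey the Erd\H{o}s--R\'enyi law. Let $\Theta$ be the shift on path space. Recall that $X$ is \emph{mixing} if $\psi\circ\Theta^h\to E\psi$ weakly in $L^2$ as $h\to\infty$, for every square integrable function $\psi$ of the path.

\begin{theorem}\label{thm:mixing}
Let $X_1,X_2,\ldots$ be independent copies of a centered stationary process $X$ with $|X(t)|\le1$. For $a\in\mathbb R^m$ put $F_j(s)=\sum_{i=1}^ma_iX_j(s+i)$ and $\Gamma(\lambda)=\log Ee^{\lambda F_1(0)}$. Then $X$ is mixing if and only if
\begin{equation}\label{eq:sets}
 \lim_{n\to\infty}\frac1n\max_{s\in\mathcal T_n}\sum_{j=1}^nF_j(s)=\inf_{\lambda>0}\frac{\Gamma(\lambda)+u}{\lambda}\qquad a.s.
\end{equation}
for all $m$, all $a$, all $u>0$ and all finite sets $\mathcal T_n\subset\mathbb Z$ with $n^{-1}\log|\mathcal T_n|\to u$.
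\end{theorem}

\begin{proof}
Suppose that $X$ is mixing. We may assume that $F_1(0)$ is not almost surely zero and, by scaling, that $\sum_i|a_i|\le1$. Denote the right side of \eqref{eq:sets} by $\beta$, so that $\beta>0$. The upper bound follows from Lemma~\ref{lem:chernoff}(i) below, a union bound and the Borel--Cantelli lemma.

For the lower bound fix $\delta\in(0,1/2)$ and let $A_s=((1-2\delta)\beta n,\infty)$. Lemma~\ref{lem:chernoff}(ii) gives $\mu\ge e^{\delta un/3}$ for large $n$. Apply Theorem~\ref{thm:tool} with
\[
 \theta=1,\qquad M=\sqrt\mu,\qquad\Delta=\delta n,\qquad\lambda=2u/\delta .
\]
Call $s$ and $s'$ neighbours if $|s-s'|\le h$. By mixing, we can choose $h$, independently of $n$, so that \eqref{eq:cov} holds with $\lambda^2e^{10\lambda}\rho\le\delta u/24$. For large $n$ we have $|\mathcal T_n|e^{-\lambda\Delta}\le1$, and \eqref{eq:tool} gives $P[N^\Delta=0]\le e^{-\delta un/12}$. The lower limit in \eqref{eq:sets} is therefore at least $(1-2\delta)\beta-\delta$. Let $\delta\to0$.

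Conversely, suppose that $X$ is not mixing. The functions $\psi$ with $\psi\circ\Theta^h\to E\psi$ weakly form a closed shift-invariant subspace of $L^2$. By the Stone--Weierstrass theorem, the functions $e^{F(0)}$, with $m$ and $a$ arbitrary, and their shifts span a dense subspace. By weak compactness, there are therefore $a$ and $h_1<h_2<\cdots$ such that $e^{F(h_i)}$ converges weakly to a nonconstant function $\psi$. This function is bounded, is bounded away from zero, and has mean $e^{\Gamma(1)}$.

Take $u=\Gamma'(1)-\Gamma(1)>0$. The infimum in \eqref{eq:sets} is then attained at $\lambda=1$ and equals $u+\log E\psi$. Let $\mathcal T_n=\{h_i:n\le i<n+e^{un}\}$. Since $E[e^{F(h_i)}/\psi]\to1$,
\[
 E\sum_{s\in\mathcal T_n}\prod_{j=1}^n\frac{e^{F_j(s)}}{\psi(X_j)}=e^{un+o(n)} .
\]
By Markov's inequality, the Borel--Cantelli lemma and the law of large numbers, the upper limit in \eqref{eq:sets} is at most $u+E\log\psi$. By Jensen's inequality this is strictly less than $u+\log E\psi$.
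\end{proof}

\section{Proofs of the Main Results and Required Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $EN_t\le t^{2\epsilon}$, then \eqref{eq:law} is trivial. Otherwise we apply Theorem~\ref{thm:tool} to the integers in $(t/2,t]$ and the vectors
\[
 Y_j(s)=\big(X_j(i)\mathbf 1_{\{j\le n(i)\}}\big)_{s-m<i\le s},\qquad j\le n(t).
\]
Their sum is $\mathbf W(s)$. Call $s$ and $s'$ neighbours if $|s-s'|<r(t)+t^{\epsilon/2}$. Then $H\le t^{\epsilon/2+o(1)}$, and \eqref{eq:cov} holds with $\rho=\rho(r(t),t^{\epsilon/2})$. Choose
\[
 \Delta=\epsilon b(t),\qquad\lambda=\frac{\log t}{\epsilon b(t)},\qquad M=t^{-\epsilon}EN_t,\qquad\theta=1+\frac{K+1}\epsilon .
\]
Then $|\mathcal T|e^{-\lambda\Delta}\le1$, $M\ge t^\epsilon$ and $(M/\mu)^\theta\le t^{-K-1}$. The exponent in \eqref{eq:tool} is at most
\[
 \frac{\theta^2\log t}{\epsilon^2}\cdot\frac{n(t)\log t}{b(t)^2}\exp\Big\{\frac{10\theta\log t}{\epsilon b(t)}\Big\}\Big(\rho\big(r(t),t^{\epsilon/2}\big)+t^{-\epsilon/2+o(1)}\Big).
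\]
This is $o(\log t)$, uniformly in the criterion. For the first term in the bracket this follows from \eqref{eq:M}. For the second it follows from $n(t)/b(t)^2\le t^{o(1)}$ and $b(t)\to\infty$. The probability bound follows, and the Borel--Cantelli lemma with $K=2$ gives the almost sure statement.

(ii) Write $\lambda_t=\log t/b(t)$. There are $\epsilon_0,K,\eta>0$ such that
\begin{equation}\label{eq:fail}
 n(t)\varrho(t^{\epsilon_0})\ge\eta\,b(t)\,\lambda_t^{-1}e^{-K\lambda_t}
\end{equation}
for infinitely many $t$. As $\varrho$ is nonincreasing, we may take $\epsilon_0<1$. Choose large times $t_1<t_2<\cdots$ satisfying \eqref{eq:fail}, with $t_{i+1}\ge2t_i$. Let $J_i$ be the window of length $\lfloor t_i^{\epsilon_0}\rfloor$ that ends at $t_i$, so that $J_i\subset(t_i/2,t_i]$. Put
\[
 n_i=n(\lceil t_i/2\rceil),\qquad p_i=\varrho(t_i^{\epsilon_0})/4 .
\]
Assumption~\ref{as:growth} gives $n_i\ge n(t_i)/C_1$, where $C_1=1+2C_0$. Take independent Bernoulli variables $\zeta_{j,i}$ with mean $p_i$. Set $X_j(s)=\zeta_{j,i}-p_i$ if $s\in J_i$ and $j\le n_i$, and $X_j(s)=0$ otherwise.

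Consider two windows at distance at least $h$. If no $J_i$ meets both, the restrictions of $X_j$ to them are independent. Otherwise exactly one $J_i$ meets both, and $h<t_i^{\epsilon_0}$. The restrictions are then independent given $\zeta_{j,i}$. So $1$-Lipschitz functions of them have covariance at most $p_i\le\varrho(h)$ in absolute value. Hence $\rho(r,h)\le\varrho(h)$.

Fix a small $\delta>0$. For large $i$ write $t=t_i$, $k=\delta b(t)$, $\nu=n_ip_i$ and $\Xi=\sum_{j\le n_i}\zeta_{j,i}$. Then $W=\Xi-\nu$ on $J_i$. We claim that
\begin{equation}\label{eq:binom}
 P[\Xi\ge\nu+k]\ge t^{-\epsilon_0/2}.
\end{equation}
Let $Q$ be the law of these Bernoulli variables when their mean is raised to $p'=p_i+2k/n_i$. Since $b\le n$, we have $p'\le3/4$ for small $\delta$. A binomial variable has a median within one of its mean \citep{KB}, so $Q[\Xi\ge\nu+k]\ge1/2$. Bounding the relative entropy by its symmetrized version gives
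\[
 D(Q\|P)\le n_i(p'-p_i)\log\frac{p'(1-p_i)}{p_i(1-p')}\le2k\log\Big(1+\frac{8k}\nu\Big).
\]
By \eqref{eq:fail}, $8k/\nu\le\lambda_te^{K\lambda_t}$ if $\delta\le\eta/(32C_1)$. Hence
\[
 D(Q\|P)\le2k(K+1)\lambda_t=2\delta(K+1)\log t .
\]
For small $\delta$, the claim now follows from the standard entropy inequality
\begin{equation}\label{eq:entropy}
 Q[\mathcal E]\log\frac1{P[\mathcal E]}\le D(Q\|P)+\log2,
\end{equation}
which holds for every event $\mathcal E$.

At horizon $t_i$ take $A_s=[k,\infty)$ for $s\in J_i$. Let all other target sets be empty, and put $\epsilon=\min\{\delta/2,\epsilon_0/5\}$. By \eqref{eq:binom}, $EN_t\ge t^{\epsilon_0/2}/2$, so the right side of \eqref{eq:law} is positive for large $i$. On the other hand, $N_t(\epsilon)=0$ whenever $\Xi<\nu+k/2$. For large $i$ these events have probability at least $1/2$, and they are independent. Almost surely infinitely many of them occur.
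\end{proof}

From now on the customers are copies of $X$. We write $W_t(s):=\sum_{j\le n(t)}X_j(s)$ for the load with the population frozen at time $t$, and $\bar W_t(J)$ for its average over a window $J$. The law of $\bar W_t(J)$ depends on $J$ only through its length.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
(i) Choose $\limsup B(t)/b(t)<c_1<c_2<c_3<c$. Let $J$ end at a large time $t$ and have length in $[r(t),2r(t))$. Lemma~\ref{lem:chernoff}(i) with $\ell=\log t$ gives
\[
 P\big[\bar W_t(J)\ge c_2b(t)\big]\le t^{-c_2/c_1}.
\]
There are $t^{o(1)}$ such windows for each $t$, so almost surely only finitely many of these events occur. By Lemma~\ref{lem:freeze} with $\eta=1/2$, all but finitely many of these windows satisfy $\sum_JW\le c_3\sum_Jb$. Lemma~\ref{lem:split} completes the proof.

(ii) Choose $\delta\in(0,1/2)$ with $(1-2\delta)(1+\epsilon)c-2\delta>c$, and let $\eta=\delta/8$. Take a large $t$ with $B(t)\ge(1+\epsilon)cb(t)$, and let $m$ attain the maximum in the definition of $B(t)$. For each window of length $m$ inside $[t-t^{1-\eta},t]$, let the target be the set of vectors whose average exceeds $(1-2\delta)B(t)-\delta b(t)$. Let the other targets be empty. Lemmas~\ref{lem:chernoff}(ii) and~\ref{lem:freeze} give
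\[
 EN_t\ge\tfrac12t^{1-\eta}\big(t^{-1+\delta/2}-m\exp(-t^{\eta/2})\big)\ge t^{\delta/4}.
\]
By Theorem~\ref{thm:main}(i), almost surely $N_t(\delta/10)\ge1$ for all large $t$ of this kind. On one of these windows, the average of $W$ is therefore at least
\[
 (1-2\delta)B(t)-2\delta b(t)>cb(t).
\]
Since $b$ is nondecreasing, that window is a latency period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
(i) The function $\Lambda^*$ is finite, positive and continuous on $(0,\infty)$. Since $\{T_r\le t\}=\{R_t\ge r\}$, it suffices to prove the statement about $R_t$.

We begin with an approximation. Fix $\eta\in(0,1)$. Consider windows $J\subset[t-t^{1-\eta},t]$ whose length $m$ lies between two fixed positive multiples of $\log t$. Let $\bar\xi(J)$ be the average of $\xi$ over $J$. We claim that almost surely, uniformly over these windows,
\begin{equation}\label{eq:approx}
 \frac1{mb(t)}\sum_{s\in J}\big(W(s)+b(s)U(s)\big)=\phi\bar\xi(J)+\frac{\bar W_t(J)}{b(t)}+o(1).
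\end{equation}
By Lemma~\ref{lem:freeze} we may replace $W(s)$ by $W_t(s)$. The same lemma gives $b(s)/b(t)=1+o(1/\log t)$. Since $U(0)$ has exponential moments, $\max_{1\le s\le t}|U(s)|=O(\log t)$ almost surely. So we may also replace $b(s)$ by $b(t)$.

It remains to compare $U$ with $\xi$. We have $\sum_JU-\phi\sum_J\xi=\sum_kd_k\xi(k)$, where
\[
 |d_k|\le\sum_i|\phi_i|,\qquad\sum_k|d_k|\le2\sum_i|\phi_i|\min(|i|,m)=o(m).
\]
As $\Lambda_\xi(x)=O(|x|)$ on bounded sets, $\sum_k\Lambda_\xi(\pm\theta d_k)=o(m)$ for each fixed $\theta$. Taking $\theta$ large in Chernoff's bound gives $P[|\sum_kd_k\xi(k)|>\epsilon m]\le t^{-4}$ for any $\epsilon>0$ and large $t$. This is summable over the windows and over $t$, which proves \eqref{eq:approx}.

Next, boundedness and \eqref{eq:short} give $\Lambda_m(x)=\frac12x^2v_m(1+O(|x|))$ for $|x|\le1$, where $mv_m\to\sigma^2$. Since $m/b(t)\to0$, it follows that for every real $\lambda$,
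\begin{equation}\label{eq:cgf}
 \frac1m\log E\exp\Big\{\frac{\lambda m\bar W_t(J)}{b(t)}\Big\}=\frac{n(t)}m\Lambda_m\Big(\frac{\lambda m}{b(t)}\Big)\to\frac{\kappa\sigma^2\lambda^2}2 .
\end{equation}

For the upper bound let $a>1/\Lambda^*(c)$ and $r(t)=1+\lfloor a\log t\rfloor$. Choose $c_1\in(0,c)$ with $a\Lambda^*(c_1)>1$. If $J$ ends at $t$ and has length $m\in[r(t),2r(t))$, then \eqref{eq:cgf} and Chernoff's bound give
\[
 P\big[\phi\bar\xi(J)+\bar W_t(J)/b(t)>c_1\big]\le\exp\{-m(\Lambda^*(c_1)-o(1))\}.
\]
These probabilities are summable over $J$ and $t$. By \eqref{eq:approx} and Lemma~\ref{lem:split}, there are finitely many long latency periods. Hence $\limsup R_t/\log t\le a$.

For the lower bound let $0<a<1/\Lambda^*(c)$ and $m=\lceil a\log t\rceil$. Choose $c_2>c$ with $a\Lambda^*(c_2)<1$, and $\lambda$ with $\Lambda'(\lambda)=c_2$. Put
\[
 x=\phi\Lambda_\xi'(\phi\lambda),\quad y=\kappa\sigma^2\lambda,\quad I_1=\lambda x-\Lambda_\xi(\phi\lambda),\quad I_2=\kappa\sigma^2\lambda^2/2 .
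\]
Then $x+y=c_2$ and $I_1+I_2=\Lambda^*(c_2)$. Take $\delta>0$ so small that $4\delta<c_2-c$ and
\[
 \chi:=1-a\Lambda^*(c_2)-(1+2a)\delta>0 .
\]
By Cram\'er's theorem, and by \eqref{eq:cgf} and the G\"artner--Ellis theorem \citep[Theorems 2.2.3 and 2.3.6]{DZ}, we have for large $t$
\[
 P[\phi\bar\xi(J)>x-\delta]\ge e^{-m(I_1+\delta)},\qquad P[\bar W_t(J)>(y-\delta)b(t)]\ge e^{-m(I_2+\delta)} .
\]

Place at least $t^{1-\delta}/(2m)$ disjoint windows of length $m$ in $[t-t^{1-\delta},t]$. Call such a window good if $\phi\bar\xi(J)>x-\delta$. The number of good windows is binomial, with mean at least $t^{\chi-o(1)}$. Almost surely it is at least half its mean for all large $t$.

Now condition on $\xi$. For a good window, let the target be the set of vectors whose average exceeds $(y-2\delta)b(t)$. Let the other targets be empty. By Lemma~\ref{lem:freeze}, the conditional expectation of $N_t$ is at least $t^{\chi-o(1)}$. Apply Theorem~\ref{thm:main}(i) with $\epsilon=\min\{\delta,\chi/3\}$. Almost surely, for all large $t$, the average of $W$ over some good window is at least $(y-3\delta)b(t)$. For that window the right side of \eqref{eq:approx} is at least $c_2-4\delta-o(1)>c$. So it is a latency period, and $\liminf R_t/\log t\ge a$.

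(ii) Let $m=\lceil a\log t\rceil$. Fix $\eta\in(0,1)$ and $c'>0$. Lemmas~\ref{lem:orthant} and~\ref{lem:freeze}, together with the continuity of $\vartheta$, give
\begin{equation}\label{eq:run}
 P\Big[\min_{s\in J}W(s)>c'b(t)\Big]=t^{-a\vartheta(c')+o(1)},
\end{equation}
uniformly over windows $J\subset[t-t^{1-\eta},t]$ of length $m$.

If $a\vartheta(c)>1$, choose $c'<c$ with $a\vartheta(c')>1$. For large $t$ we have $cb(s)\ge c'b(t)$ on the window of length $m$ ending at $t$. By \eqref{eq:run} and the Borel--Cantelli lemma, only finitely many of these windows are overloaded at every instant. Hence $\limsup L_t/\log t\le a$.

If $a\vartheta(c)<1$, choose $c'>c$ and $\eta$ with $\chi:=1-\eta-a\vartheta(c')>0$. Use the target $(c'b(t),\infty)^m$ for the windows in \eqref{eq:run}, so that $EN_t\ge t^{\chi-o(1)}$. Apply Theorem~\ref{thm:main}(i) with $\epsilon<\min\{c'-c,\chi/3\}$. Almost surely, for all large $t$, we have $W>cb(t)$ throughout one of these windows. Hence $\liminf L_t/\log t\ge a$.
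\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $S$ be the sum of $n$ independent copies of a centered variable $Y$ with $|Y|\le1$. Put $\Gamma(\lambda)=\log Ee^{\lambda Y}$, and for $\ell>0$ let
\[
 B=\inf_{\lambda>0}\frac{n\Gamma(\lambda)+\ell}\lambda .
\]
\begin{enumerate}[(i)]
\item If $y>B$ and $\delta>0$, then $P[S\ge(1+\delta)y]\le e^{-(1+\delta)\ell}$.
\item For each $\delta\in(0,1/2)$ there is $C_\delta$, depending only on $\delta$, such that
\[
 P[S>(1-2\delta)B]\ge e^{-(1-\delta/2)\ell}\qquad\text{whenever }\min\{\ell,B\}\ge C_\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\lambda>0$ with $n\Gamma(\lambda)+\ell\le\lambda y$. Since $\Gamma\ge0$, we get $\lambda(1+\delta)y-n\Gamma(\lambda)\ge(1+\delta)\ell$. Chernoff's bound applies.

(ii) We have $B\le n\operatorname{ess\,sup}Y$, so there is $\lambda>0$ with $n\Gamma'(\lambda)=(1-\delta)B$. Let $Q$ have density $e^{\lambda S-n\Gamma(\lambda)}$. Then $E_QS=(1-\delta)B$. Since $\lambda B\le n\Gamma(\lambda)+\ell$,
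\[
 D(Q\|P)=(1-\delta)\lambda B-n\Gamma(\lambda)\le(1-\delta)\ell .
\]
Let $v=EY^2$. From $Y^2e^{\lambda Y}\le Y^2+Y(e^{\lambda Y}-1)$ and $Ee^{\lambda Y}\ge1$ we get $\Var_QS\le nv+B$.

To bound $nv$, note that $e^x\ge1+x+x^2/3$ on $[-1,1]$. This gives $\Gamma(z)\ge z^2v/4$ for $0\le z\le1$. By convexity, $\Gamma(z)\ge zv/4$ for $z\ge1$. Thus $B\ge\min\{\sqrt{nv\ell},nv/4\}$, and so $nv\le B^2/\ell+4B$. Chebyshev's inequality now yields
\[
 Q[S\le(1-2\delta)B]\le\delta^{-2}\big(1/\ell+5/B\big).
\]
The claim follows from \eqref{eq:entropy}.
\end{proof}

\begin{lemma}\label{lem:freeze}
Let $\eta\in(0,1)$ and $\epsilon>0$. For all large $t$ and all $s\in[t-t^{1-\eta},t]$,
\begin{gather*}
 0\le1-\frac{b(s)}{b(t)}\le C_0\Big(\frac1{b(t)}+2t^{-\eta}\Big),\\
 P\big[|W(s)-W_t(s)|>\epsilon b(t)\big]\le\exp(-t^{\eta/2}).
\end{gather*}
In particular, $W(s)-W_t(s)=o(b(t))$ almost surely, uniformly over these $s$.
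\end{lemma}

\begin{proof}
For large $t$ we have $s\ge t/2$, and the first bound follows from Assumption~\ref{as:growth}. Likewise, $W_t(s)-W(s)$ is a sum of $d\le C_0(1+2n(t)t^{-\eta})$ independent centered terms bounded by one. If $d\le\epsilon b(t)$, the probability is zero. Otherwise $d\ge2C_0$ for large $t$, so
\[
 d\le4C_0n(t)t^{-\eta}\le b(t)^2t^{-\eta+o(1)} .
\]
Hoeffding's inequality gives the second bound. The last statement follows from the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lem:split}
Let $r:\mathbb N\to\mathbb N$ be nondecreasing, let $V$ be a real sequence, and let $c'<c$. Suppose that only finitely many windows $J\subset\mathbb N$ with $r(\max J)\le|J|<2r(\max J)$ satisfy $\sum_JV>c'\sum_Jb$. Then only finitely many windows $J\subset\mathbb N$ with $|J|\ge r(\max J)$ satisfy $\sum_JV>c\sum_Jb$.
\end{lemma}

\begin{proof}
Call a window long if $|J|\ge r(\max J)$, and basic if also $|J|<2r(\max J)$. If a long window is not basic, its last $r(\max J)$ points form a basic window. What remains is again long, since $r$ is nondecreasing. So every long window is a disjoint union of basic ones. Hence
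\[
 \sum_JV\le c'\sum_Jb+C
\]
for all long $J$, where $C$ is the total excess of the finitely many exceptional basic windows. Since $\sum_Jb\ge b(\max J)\to\infty$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:orthant}
Assume \eqref{eq:short} with $\sigma>0$, and let $S_i=n^{-1/2}\sum_{j\le n}X_j(i)$. If $m\to\infty$ and $n/m^4\to\infty$, then for every real $c$,
\[
 \frac1m\log P\Big[\min_{1\le i\le m}S_i>c\Big]\to-\vartheta(c).
\]
\end{lemma}

\begin{proof}
We use the Slepian--Stein interpolation, as in \citet{CCK}, but keep track of relative errors. Fix $\epsilon>0$ and $K$ with $K\epsilon>\vartheta(c+\epsilon)$. Put $\lambda=Km$ and
\[
 g(z)=\Big(1+\sum_{i=1}^me^{\lambda(c-z_i)}\Big)^{-1}.
\]
The function $\log g$ is $\lambda$-Lipschitz. Direct differentiation gives, for $k\le3$ and an absolute constant $C$,
\[
 |D^kg(z)[y_1,\ldots,y_k]|\le C\lambda^kg(z)\prod_i\|y_i\| .
\]

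Regard $X_j$, $S$ and $G$ as vectors in $\mathbb R^m$, with $G$ independent of the customers. Let
\[
 Z=\sqrt u\,S+\sqrt{1-u}\,G,\qquad Z^j=Z-\sqrt{u/n}\,X_j,\qquad\varphi(u)=Eg(Z).
\]
Let $X'$ be a further independent copy of $X_1$. Gaussian integration by parts, together with $E\,Dg(Z^j)[X_j]=0$, gives for $0<u<1$
\[
 \varphi'(u)=\frac1{2n}\sum_{j=1}^n\int_0^1E\Big(D^2g\big(Z^j+v\sqrt{u/n}\,X'\big)-D^2g(Z)\Big)[X',X']\,dv .
\]
The two arguments of $D^2g$ differ by at most $2/\sqrt n$. Therefore
\[
 |\varphi'(u)|\le C\lambda^3n^{-1/2}e^{2\lambda/\sqrt n}\varphi(u),
\]
and $|\log Eg(S)-\log Eg(G)|=O(m^3/\sqrt n)=o(m)$.

For large $m$,
\[
 \tfrac12\mathbf 1_{\{\min_iz_i>c+\epsilon\}}\le g(z)\le\mathbf 1_{\{\min_iz_i>c-\epsilon\}}+e^{-K\epsilon m}.
\]
By \eqref{eq:pers} and the choice of $K$, it follows that
\begin{align*}
 P[\min_iS_i>c+\epsilon]&\le e^{-m(\vartheta(c-\epsilon)-o(1))},\\
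 P[\min_iS_i>c-\epsilon]&\ge e^{-m(\vartheta(c+\epsilon)+o(1))}.
\end{align*}
Since $c$ and $\epsilon$ are arbitrary and $\vartheta$ is continuous, the lemma follows.
\end{proof}

\end{document}
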